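\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lto}{\rightsquigarrow}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Finite Free Convolutions with Complex Roots: Repeated Differentiation, Heat Flow and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(p_d)$ be any sequence of complex polynomials, with $\deg p_d=d$, whose root distributions converge to a compactly supported measure $\mu$ on the plane. Assume that $\mu$ has no singular continuous part with respect to area. We prove that the root distributions of the $\lfloor td\rfloor$-th derivatives, for every $0\le t<1$, and of the heat evolutions, at every complex time, converge to limits that depend only on $\mu$ and the time. No randomness, symmetry or separation of the roots is required.

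Both operations are finite free convolutions, and we obtain similar theorems for more general second factors. If $\mu$ is rotation invariant and charges no circle, we treat $\boxtimes_d$ with polynomials having non-negative roots. This proves the universality conjecture for repeated differentiation, as formulated by Hall and Perales, under a hypothesis that is also necessary. If the Cauchy transform of $\mu$ is Lipschitz, we treat $\boxplus_d$ with polynomials whose roots lie in a sufficiently small disc.
\end{abstract}

\section{Introduction}

The finite free convolutions $\boxplus_d$ and $\boxtimes_d$ are classical operations on polynomials of degree $d$, which Marcus, Spielman and Srivastava \cite{MSS22} identified as expected characteristic polynomials of random matrices. They are tied to free probability by a limit theorem. For real-rooted polynomials (one of them with non-negative roots in the case of $\boxtimes_d$), the limiting root distribution of the convolution is the free convolution of the limiting root distributions. For $\boxplus_d$ see \cite{Mar21,AP18}, and for $\boxtimes_d$ see Arizmendi, Garza-Vargas and Perales \cite[Theorem 1.4]{AGP23}. Writing $D$ for differentiation, two special cases stand out:
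\begin{equation}\label{eq:special}
p\boxtimes_d x^k(x-1)^{d-k}=\frac{(d-k)!}{d!}\,x^kD^kp
\qquad\text{and}\qquad
p\boxplus_d \big(e^{-\frac{\tau}{2d}D^2}x^d\big)=e^{-\frac{\tau}{2d}D^2}p.
\end{equation}
The first identity is \cite[Lemma 3.5]{AGP23}, where it is used to explain the relation between repeated differentiation and free convolution powers \cite{Ste20,HK23}. The second says that the heat flow is convolution with a Hermite polynomial.

These limit theorems are \emph{universal}: they hold for every sequence of polynomials, and the answer depends only on the limits of the inputs. We ask what remains of this when the roots are complex. Cumulants still give convergence of the holomorphic moments \cite[Proposition 3.4]{AGP23}, but such moments do not determine a planar measure. Moreover, universality can fail. The roots of $x^d-1$ and those of Kac polynomials both equidistribute on the unit circle, yet under differentiation the former collapse to the origin and the latter do not \cite{FY19}. To our knowledge, the earlier results on two-dimensional root distributions under a linear number of derivatives, or under the heat flow, all concern particular random models or specially arranged roots.

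Our main result is that, for both flows, universality can fail only if the initial measure has a singular continuous part.

\begin{notation}\label{not:standing}
We write $\mu_p$ for the empirical root distribution of a polynomial $p$. Throughout, $\mu$ is a compactly supported probability measure on $\C$, and $(p_d)$ is an arbitrary sequence of complex polynomials with $\deg p_d=d$ and $\mu_{p_d}\to\mu$ weakly. The roots need not be uniformly bounded, and $d$ may run over any infinite set of positive integers. We put
$$U_\mu(z):=\int\log|z-w|\,d\mu(w)\qquad\text{and}\qquad G_\mu(z):=\int\frac{d\mu(w)}{z-w}.$$
\end{notation}

\noindent\textbf{Derivatives and heat flow.} A measure on $\C$ has \emph{no singular continuous part} if it is the sum of a purely atomic measure and a measure that is absolutely continuous with respect to area. No regularity of the density is assumed.

\begin{theorem}[Repeated differentiation]\label{thm:derivative}
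Assume that $\mu$ has no singular continuous part, and let $k_d/d\to t\in[0,1)$. Define
\begin{equation}\label{eq:Wt}
W_t(z):=\inf_\gamma\,\max_{w\in\gamma}\big(U_\mu(w)-t\log|w-z|\big),
\end{equation}
where $\gamma$ runs over the closed polygonal paths in $\C\setminus\{z\}$ with non-zero winding number about $z$. Then $W_t$ is subharmonic, and the root distributions of $D^{k_d}p_d$ converge weakly to the probability measure $\frac{1}{2\pi(1-t)}\Delta W_t$.
\end{theorem}

\begin{theorem}[Heat flow]\label{thm:heat}
Assume that $\mu$ has no singular continuous part, and let $\tau\in\C\setminus\{0\}$. Define
\begin{equation}\label{eq:Vtau}
V_\tau(z):=\inf_\gamma\,\max_{s\in\gamma}\Big(U_\mu(z+i\sqrt{\tau}\,s)-\tfrac12\Re (s^2)\Big),
\end{equation}
where $\gamma$ runs over the polygonal paths from $-\infty$ to $+\infty$ that follow the real axis outside a bounded set. Then $V_\tau$ is subharmonic, and the root distributions of $e^{-\frac{\tau}{2d}D^2}p_d$ converge weakly to the probability measure $\frac1{2\pi}\Delta V_\tau$.
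\end{theorem}

The quantities \eqref{eq:Wt} and \eqref{eq:Vtau} are the familiar upper bounds of the saddle point method, obtained by putting absolute values inside a contour integral and optimizing the contour. The content of the theorems is that no arrangement of the roots can produce exponential cancellation in these integrals on an open set of points $z$.

For powers of a fixed polynomial, where $\mu$ is finitely supported, the limit under differentiation was found by B{\o}gvad, H\"agg and Shapiro \cite{BHS24} through a saddle point analysis. For $t=0$, see \cite{Tot19} for one derivative of deterministic polynomials, and \cite{ANP26,Zhu26} for a growing number of derivatives with independent roots.

For short times the heat flow acts by transport.

\begin{corollary}\label{cor:heat}
If $G_\mu$ is Lipschitz with constant $L$ and $|\tau|\le 1/L$, then the root distributions of $e^{-\frac{\tau}{2d}D^2}p_d$ converge to the push-forward of $\mu$ by $w\mapsto w+\tau G_\mu(w)$. In particular, if $\mu$ is the circular law, the limit is uniform on the ellipse with semi-axes $1\pm\tau$ for $0<\tau<1$, and is the semicircle law for $\tau=1$.
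\end{corollary}

This behavior was conjectured by Hall and Ho \cite{HH25}, with characteristic polynomials of random matrices as the guiding example. See \cite{HHJK25} for results with independent coefficients, and \cite{Jal26} for independent roots.
\bigskip

\noindent\textbf{General convolutions.} For a rotation invariant measure $\mu$, let $Q_\mu(\alpha)$ be the least $r$ with $\mu(\{|z|\le r\})\ge\alpha$. The next theorem is a counterpart of \cite[Theorem 1.4]{AGP23} with complex roots. The $S$-transform and the $R$-transform are recalled in Section \ref{sec:ffp}.

\begin{theorem}[Multiplicative convolution]\label{thm:mult}
Assume that $\mu\ne\delta_0$ is rotation invariant and that $\mu(\{|z|=r\})=0$ for all $r>0$. Let $q_d$ have degree $d$ and non-negative roots, and suppose that $\mu_{q_d}$ converges weakly to a compactly supported probability measure $\nu\neq\delta_0$. Put $\alpha_0:=\max\{\mu(\{0\}),\nu(\{0\})\}$. Then the root distributions of $p_d\boxtimes_dq_d$ converge weakly to the rotation invariant probability measure $\rho$ with $\rho(\{0\})=\alpha_0$ and
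$$Q_\rho(\alpha)=\frac{Q_\mu(\alpha)}{S_\nu(\alpha-1)},\qquad \alpha_0<\alpha<1.$$
\end{theorem}

Taking $q_d=x^k(x-1)^{d-k}$ with $k=\lfloor td\rfloor$, we find that the root distributions of $x^kD^kp_d$ converge to the rotation invariant measure with radial quantiles
\begin{equation}\label{eq:conj}
Q_\mu(\alpha)\,\max\{0,\,1-t/\alpha\},\qquad 0<\alpha<1.
\end{equation}
This law was predicted in \cite{OS21,HK23}. It is known for independent coefficients \cite{FY19,HK23,COR24}, for polynomials of the form $P(x^m)$ where $P$ has non-negative roots and $m$ grows fast enough \cite{GNV25,NV26,HP26}, and for independent roots \cite{OR26} (see also \cite{Jal26}). The \emph{universality conjecture}, as stated by Hall and Perales \cite{HP26}, asserts that it holds for every sequence $(p_d)$ under a mild assumption on $\mu$, such as absolute continuity. Theorem \ref{thm:mult} proves the conjecture, and Proposition \ref{prop:sharp} shows that the absence of mass on circles is also necessary. The expression $Q_\mu(\alpha)/S_\nu(\alpha-1)$ appears in \cite[Theorem 3.10]{HP26} as a limit of free convolutions on $[0,\infty)$.

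In the additive case both polynomials may have complex roots, and no symmetry is needed, provided that the roots of the second are small.

\begin{theorem}[Additive convolution]\label{thm:add}
Assume that $G_\mu$ is Lipschitz with constant $L$. Let $q_d$ have degree $d$ and all of its roots in the disc $|z|\le 1/(20\sqrt L)$, and suppose that $\mu_{q_d}\to\nu$ weakly. Then the root distributions of $p_d\boxplus_dq_d$ converge weakly to the push-forward of $\mu$ by $w\mapsto w+R_\nu(G_\mu(w))$.
\end{theorem}

\begin{remark}[Random polynomials]
Since these statements are deterministic and hold along subsequences, they apply to any random $p_d$ with $\mu_{p_d}\to\mu$ almost surely or in probability, with a conclusion in the same sense. By the circular law \cite{TV10}, this includes the characteristic polynomials of $d^{-1/2}X_d$, where $X_d$ has i.i.d.\ centered entries of variance one.
\end{remark}

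\noindent\textbf{Method.} If $D^kp_d$ is exponentially smaller than predicted near a point, then the Taylor series of $p_d$ at that point nearly has a gap of length proportional to $d$, as in Ostrowski's theory of overconvergence. Cutting the series at the gap writes $p_d$ as a sum of two terms, whose exponential growth rates are subharmonic functions. The minimum of two subharmonic functions is usually not subharmonic. Our key observation (Proposition \ref{prop:min}) is that here it must be, unless the limiting distribution of the zeros of the sum has a singular continuous part. The maximum principle then produces a contour that is better than the optimal one.
\medskip

Section \ref{sec:prelim} collects background, and Section \ref{sec:min} proves the key observation. Theorems \ref{thm:derivative} and \ref{thm:heat} are proved in Section \ref{sec:flows}. Theorems \ref{thm:mult} and \ref{thm:add} use separate arguments, given in Sections \ref{sec:mult} and \ref{sec:add}. The latter section also contains the proof of Corollary \ref{cor:heat}. A saddle point estimate is left to the appendix.

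\section{Preliminaries}\label{sec:prelim}

\subsection{Subharmonic functions}

We allow the constant $-\infty$ as a subharmonic function. If $v$ is subharmonic and $v(x)>-\infty$, then upper semicontinuity and the sub-mean inequality show that $x$ is a Lebesgue point of $v$. An inequality between two subharmonic functions that holds almost everywhere on an open set holds everywhere on it.

\begin{notation}
For holomorphic functions $f_d$ and a subharmonic function $v$ on a domain, we write $f_d\lto v$ if $\frac1d\log|f_d|\to v$ in $L^1_{loc}$. When $v\equiv-\infty$, we mean that the convergence is locally uniform.
\end{notation}

The following facts can be found in \cite[Theorems 3.2.12 and 3.2.13]{Hor94}.

\begin{lemma}\label{lem:standard}
Let $f_d$ be holomorphic on a domain, with $\frac1d\log|f_d|$ locally uniformly bounded above.
\begin{enumerate}[(i)]
\item Along a subsequence, $f_d\lto v$ for some subharmonic $v$.
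\item (Hartogs' lemma) If $f_d\lto v$, $K$ is compact and $h$ is continuous on $K$, then
$$\limsup_{d\to\infty}\,\max_K\big(\tfrac1d\log|f_d|-h\big)\le\max_K(v-h).$$
\item If $\frac1d\log|f_d|$ converges as a distribution to a subharmonic function $v\not\equiv-\infty$, then these functions and their gradients converge in $L^1_{loc}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{From roots to potentials.} Fix $R\ge1$ such that $\mu$ is supported in $|z|<R$. Multiplying $p_d$ by a constant does not affect our statements, so from now on we take
$$p_d(z)=\prod_{i=1}^d\frac{z-\lambda_i}{\max\{1,|\lambda_i|/R\}}.$$
Integrating the logarithm of the modulus of one factor against a test function gives a bounded continuous function of $\lambda_i$. Hence
\begin{equation}\label{eq:normalization}
p_d\lto U_\mu\qquad\text{and}\qquad |p_d(z)|\le(R+|z|)^d.
\end{equation}
In the opposite direction we use the following.

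\begin{lemma}\label{lem:roots}
Let $r_d$ be polynomials with $\deg r_d/d\to\theta>0$ and $r_d\lto v\not\equiv-\infty$. Then $\frac1{2\pi}\Delta v$ has mass at most $\theta$. If the mass equals $\theta$, as happens when $v(z)\ge\theta\log|z|-C$ for large $|z|$, then $\mu_{r_d}\to\frac1{2\pi\theta}\Delta v$ weakly.
\end{lemma}

\begin{proof}
Taking Laplacians gives vague convergence, which is weak convergence when no mass is lost. The sufficient condition follows from Jensen's formula.
\end{proof}

\subsection{Finite free probability}\label{sec:ffp}

Write $q(x)=\sum_{k}(-1)^k\binom dk e_k\,x^{d-k}$. For $p(x)=\sum_k a_kx^k$ of degree $d$, the two convolutions are
$$[p\boxtimes_dq](x)=\sum_{k=0}^d e_{d-k}\,a_kx^k,\qquad p\boxplus_dq=\hat q(D)p,\quad\text{where }\ \hat q(s):=\sum_{k=0}^d e_k\frac{(-s)^k}{k!}.$$

\noindent\textbf{Cumulants.} The free cumulants $\kappa_n(\nu)$ of a compactly supported probability measure $\nu$ on $\C$ are defined by $\int z^nd\nu=\sum_{\pi\in NC(n)}\prod_{V\in\pi}\kappa_{|V|}(\nu)$, where $NC(n)$ is the set of non-crossing partitions. The $R$-transform is $R_\nu(y):=\sum_{n\ge1}\kappa_n(\nu)y^{n-1}$. For monic $q$, factor
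\begin{equation}\label{eq:beta}
\hat q(s)=\prod_{j=1}^d(1-\beta_js/d).
\end{equation}
The finite free cumulants of $q$ are then $\kappa_n^d(q)=\frac1d\sum_j\beta_j^n$ for $n\le d$; this is \cite[Lemma 3.2]{AGP23} applied to $\prod_j(x-\beta_j)$. If the holomorphic moments of $\mu_{q_d}$ converge to those of $\nu$, then $\kappa_n^d(q_d)\to\kappa_n(\nu)$ for each $n$ \cite{AP18,AGP23}.
\bigskip

\noindent\textbf{The $S$-transform.} Let $\nu\ne\delta_0$ be a probability measure on $[0,\infty)$ and let $\nu(\{0\})<\alpha<1$. There is a unique $y>0$ with $\int\frac{y}{y+b}\,d\nu(b)=\alpha$, and Voiculescu's $S$-transform is given by
\begin{equation}\label{eq:S}
S_\nu(\alpha-1)=\frac{\alpha}{(1-\alpha)y}.
\end{equation}
For $\nu=t\delta_0+(1-t)\delta_1$ this equals $\alpha/(\alpha-t)$, which gives \eqref{eq:conj}.

\section{Sums of holomorphic functions}\label{sec:min}

The goal of this section is the following statement.

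\begin{proposition}[Subharmonicity of the minimum]\label{prop:min}
Let $f_d=f_d^++f_d^-$, where all three functions are holomorphic on a domain $\Omega\subset\C$. Suppose that $f_d\lto u\not\equiv-\infty$ and $f_d^\pm\lto v_\pm$. If $\Delta u$ has no singular continuous part, then $\min\{v_+,v_-\}$ is subharmonic on $\Omega$.
\end{proposition}

The decomposition $z^d-1=z^d+(-1)$, for which the minimum is $\min\{\log|z|,0\}$, shows that some hypothesis is needed. The proposition is trivial if $v_+$ or $v_-$ is identically $-\infty$. We therefore assume that neither is, and write $m:=\min\{v_+,v_-\}$.

Our first lemma is a case of the potential-theoretic form of Nevanlinna's second main theorem due to Eremenko and Sodin \cite{ES92}. We give a direct proof using the classical Wronskian and logarithmic derivative estimates.

\begin{lemma}\label{lem:smt}
For any $u\not\equiv-\infty$ as above, with no hypothesis on $\Delta u$, we have $\Delta(u+m)\ge0$ as a distribution.
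\end{lemma}

\begin{proof}
We omit the index $d$. Set
$$N:=\big(|f^+|^2+|f^-|^2\big)^{1/2},\qquad A:=\frac{|ff^+f^-|}{N},\qquad B:=\big|f^+(f^-)'-f^-(f^+)'\big|,$$
and $\psi:=\frac12\log(A^2+B^2)$. Off a discrete set, $\Delta\log A=-2B^2/N^4$, and $\log B$ is harmonic unless $B\equiv0$. In either case, convexity of $(x,y)\mapsto\frac12\log(e^{2x}+e^{2y})$ gives
$$\Delta\psi\ \ge\ -\frac{A^2}{A^2+B^2}\cdot\frac{2B^2}{N^4}\ \ge\ -\frac{2|ff^+f^-|^2}{N^6}\ \ge\ -1,$$
where we used $|f|^2\le2N^2$ and $|f^+f^-|^2\le N^4/4$. As $\psi$ is locally bounded above, the discrete set is removable. Thus $\Delta\psi\ge-1$ as a distribution on $\Omega$.

It remains to show that $\psi/d\to u+m$ in $L^1_{loc}$. We have $\frac1d\log N\to\max\{v_+,v_-\}$, and so $\frac1d\log A\to u+m$. Also, $0\le\psi-\log A\le\log(1+B/A)$. Since $B$ is the modulus of the Wronskian of any two of $f,f^+,f^-$, and $N\le|f^+|+|f^-|$,
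$$\frac BA\le\Big|\frac{f'}{f}-\frac{(f^+)'}{f^+}\Big|+\Big|\frac{f'}{f}-\frac{(f^-)'}{f^-}\Big|.$$
By Lemma \ref{lem:standard}(iii), the integral of the right-hand side over a closed disc $K\subset\Omega$ is $O(d)$. Concavity of the logarithm now gives $\int_K\log(1+B/A)=O(\log d)$.
\end{proof}

The second lemma is a special case of a theorem of Ambrosio, Ponce and Rodiac \cite{APR20}. This case has a short proof.

\begin{lemma}\label{lem:level}
Let $a\in L^1_{loc}(\Omega)$ be non-negative, with $\Delta a$ a locally finite signed measure. Then the density $\theta$ of the absolutely continuous part of $\Delta a$ vanishes almost everywhere on $\{a=0\}$.
\end{lemma}

\begin{proof}
Almost every $x\in\{a=0\}$ is a density point of this set and a Lebesgue point of $a$, and satisfies
$$\Delta a(B(x,r))=\pi r^2\theta(x)+o(r^2),\qquad |\Delta a|(B(x,r))=O(r^2).$$
Fix such an $x$. The mean of $a$ on the circle of radius $r$ about $x$ has derivative $\Delta a(B(x,r))/(2\pi r)$, and its limit as $r\to0$ must be $a(x)=0$. The mean is therefore $\theta(x)r^2/4+o(r^2)$. Hence the non-negative functions $a_r(y):=r^{-2}a(x+ry)$ satisfy
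$$\int_{B(0,s)}a_r\longrightarrow\frac{\pi s^4}{8}\,\theta(x)\qquad\text{as }r\to0.$$
On $B(0,2)$ they are bounded in $L^1$, and their Laplacians are bounded in total variation. Writing each as a logarithmic potential plus a harmonic function, we see that they are bounded in $L^2(B(0,1))$. They also tend to zero in measure, because $x$ is a density point. So they tend to zero in $L^1(B(0,1))$, and $\theta(x)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:min}]
By Lemma \ref{lem:smt}, $\Delta m$ is a locally finite signed measure whose negative part is at most $\Delta u$. This negative part therefore has no singular continuous part. It has no atoms either: at a negative atom the circular means of $m$ would tend to $+\infty$, whereas $m$ is locally bounded above.

By Lemma \ref{lem:level} applied to $v_+-m$, the absolutely continuous parts of $\Delta m$ and $\Delta v_+$ agree on $\{m=v_+\}$. The same holds for $v_-$. These two sets cover $\Omega$, so the absolutely continuous part of $\Delta m$ is non-negative. We conclude that $\Delta m\ge0$.

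Thus $m$ agrees almost everywhere with a subharmonic function, whose value at $x$ is the limit of the averages of $m$ over small discs about $x$. This limit is $m(x)$. Indeed, if $m(x)>-\infty$ then $x$ is a Lebesgue point of both $v_+$ and $v_-$, and otherwise we use upper semicontinuity.
\end{proof}

\section{Repeated differentiation and heat flow}\label{sec:flows}

In both proofs we take a subsequential limit $v$ of the normalized logarithms of the output polynomials, allowing $v\equiv-\infty$, and identify it at an arbitrary point $z_0$. All estimates are for large $d$.

\subsection{Repeated differentiation}

\begin{proof}[Proof of Theorem \ref{thm:derivative}]
Write $k=k_d$ and $r_d:=D^kp_d/k!$. By \eqref{eq:normalization} and Cauchy's estimate, $|r_d(z)|\le(R+|z|+1)^d$. Pass to a subsequence with $r_d\lto v$, and fix $z_0\in\C$.
\medskip

\emph{Step 1: Upper bound.} Let $\gamma$ have winding number $\omega\ne0$ about $z_0$. For $z$ near $z_0$,
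$$r_d(z)=\frac1{2\pi i\omega}\int_\gamma\frac{p_d(w)}{(w-z)^{k+1}}\,dw.$$
If $c>\max_\gamma(U_\mu(w)-t\log|w-z_0|)$, Hartogs' lemma gives $|r_d|\le e^{cd}$ on a fixed neighborhood of $z_0$. Hence $v(z_0)\le W_t(z_0)$.
\medskip

\emph{Step 2: A block of small Taylor coefficients.} Take a real number $c_0>v(z_0)$. By upper semicontinuity and Hartogs' lemma, there is $\eta\in(0,1)$ with $|r_d|\le e^{c_0d}$ on $|z-z_0|\le\eta$. Write $p_d(z_0+w)=\sum_jb_jw^j$. The $l$-th Taylor coefficient of $r_d$ at $z_0$ is $\binom{k+l}{l}b_{k+l}$, so $|b_{k+l}|\le e^{c_0d}\eta^{-l}$ for $l\geq 0$.

Fix $0<\delta<(1-t)/2$, and set $n:=k+\lceil\delta d\rceil$ and $c:=c_0+3\delta\log(1/\eta)$. With $C:=\log(R+|z_0|+1)$ we have
\begin{equation}\label{eq:gap}
|b_j|\le e^{cd}\quad\text{if }|j-n|\le\delta d,\qquad\qquad |b_j|\le e^{Cd}\quad\text{for all }j.
\end{equation}

\emph{Step 3: Splitting the series.} On $\C\setminus\{0\}$ let
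$$f_d^+(w):=\sum_{j\ge n}b_jw^{j-n},\qquad f_d^-(w):=\sum_{j<n}b_jw^{j-n}.$$
Their sum is $w^{-n}p_d(z_0+w)$, so
$$f_d^++f_d^-\lto u,\qquad u(w):=U_\mu(z_0+w)-(t+\delta)\log|w|.$$
Along a further subsequence, $f_d^\pm\lto v_\pm$. Choose $\varepsilon\in(0,1)$ with $C+\delta\log\varepsilon\le c$. By \eqref{eq:gap},
$$v_+\le c\ \text{ on }\ 0<|w|<\varepsilon,\qquad\qquad v_-\le c\ \text{ on }\ |w|>1/\varepsilon.$$
On $\C\setminus\{0\}$, the measure $\Delta u$ is a translate of $2\pi\mu$. Proposition \ref{prop:min} and the maximum principle therefore give $\min\{v_+,v_-\}\le c$ on all of $\C\setminus\{0\}$.
\medskip

\emph{Step 4: Finding a contour.} The set $K:=\{0\}\cup\{v_-\ge c+\delta\}$ is compact, and the set $E:=\{v_+\ge c+\delta\}$ is closed in $\C$. By Step 3 they are disjoint. So there is a polygonal cycle that avoids $K\cup E$ and has winding number one about every point of $K$ \cite[Theorem 13.5]{Rud87}. One of its closed paths, $\gamma$, has non-zero winding number about $0$. On $\gamma$,
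$$u\le\max\{v_+,v_-\}<c+\delta.$$
Since $t+\delta<(1+t)/2$ and $U_\mu(z)=\log|z|+o(1)$ at infinity, this inequality confines $\gamma$ to a disc $|w|\le M$, with $M$ independent of $\delta$. Using the path $z_0+\gamma$ in \eqref{eq:Wt},
$$W_t(z_0)\le c_0+3\delta\log(1/\eta)+\delta+\delta\log M.$$
Letting $\delta\to0$ and then $c_0\downarrow v(z_0)$ yields $W_t(z_0)\le v(z_0)$.
\medskip

\emph{Step 5: Conclusion.} Every subsequential limit equals $W_t$, so $W_t$ is subharmonic and $r_d\lto W_t$. If $|z|>R$, every path in \eqref{eq:Wt} meets the ray from $z$ pointing away from the origin. On that ray, $U_\mu(w)\ge\log(|w|-R)$ and $|w-z|\le|w|-R$. Hence $W_t(z)\ge(1-t)\log(|z|-R)$, and Lemma \ref{lem:roots} applies.
\end{proof}

\subsection{Heat flow}

Here small moments replace small Taylor coefficients, and Cauchy integrals provide the splitting. We will use Janiszewski's theorem \cite[Section 1.1]{Pom92}: if two closed subsets of the Riemann sphere have connected intersection, and neither separates two given points, then their union does not separate these points.

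\begin{proof}[Proof of Theorem \ref{thm:heat}]
Let $r_d:=e^{-\frac\tau{2d}D^2}p_d$. Fix $z_0$, and set
$$f_d(s):=p_d(z_0+i\sqrt\tau s)\,e^{-ds^2/2},\qquad u(s):=U_\mu(z_0+i\sqrt\tau s)-\tfrac12\Re(s^2),$$
so that $f_d\lto u$. The Gaussian representation of the heat operator, followed by a shift of contour, gives
\begin{equation}\label{eq:gauss}
r_d(z_0+i\sqrt\tau\xi)=\sqrt{\frac d{2\pi}}\;e^{-d\xi^2/2}\int_\R f_d(s)e^{ds\xi}\,ds,\qquad\xi\in\C.
\end{equation}
By \eqref{eq:normalization}, the functions $\frac1d\log|r_d|$ are locally uniformly bounded above. Pass to a subsequence with $r_d\lto v$.
\medskip

\emph{Step 1: Upper bound.} We may replace $\R$ in \eqref{eq:gauss} by any path $\gamma$ as in \eqref{eq:Vtau}. Let $c>\max_\gamma u$. Use \eqref{eq:normalization} and Gaussian decay on the distant tails of $\gamma$, and Hartogs' lemma on the remaining compact part. This gives $|r_d|\le e^{cd}$ on a fixed neighborhood of $z_0$. So $v(z_0)\le V_\tau(z_0)$.
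\medskip

\emph{Step 2: Small moments.} Take a real number $c>v(z_0)$. There is $\eta\in(0,1)$ such that the integral in \eqref{eq:gauss} has modulus at most $e^{cd}$ for $|\xi|\le\eta$. By Cauchy's estimate,
\begin{equation}\label{eq:moments}
\Big|\int_\R f_d(s)s^j\,ds\Big|\le\frac{j!}{(\eta d)^j}\,e^{cd}\le e^{cd},\qquad 0\le j\le n:=\lfloor\eta d\rfloor.
\end{equation}

\emph{Step 3: Splitting the integrand.} Define
$$f_d^\pm(s):=\pm\frac1{2\pi i}\int_{\R\mp iY}\frac{f_d(x)}{x-s}\,dx,$$
where $Y$ is any real number with $\pm\Im s>-Y$. These functions do not depend on $Y$ and are entire, and $f_d^++f_d^-=f_d$ by Cauchy's formula. They are bounded by $e^{O(d)}$ on compact sets, so along a further subsequence $f_d^\pm\lto v_\pm$. Take $Y=1$ and insert
$$\frac1{x-s}=-\sum_{j<n}\frac{x^j}{s^{j+1}}+\frac{x^n}{s^n(x-s)}.$$
By \eqref{eq:moments} and \eqref{eq:normalization}, there is a constant $C$ such that
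$$|f_d^\pm(s)|\le ne^{cd}+|s|^{-n}e^{Cd}\qquad\text{for }|s|\ge1,\ \ \pm\Im s>-\tfrac12.$$
Hence, for $T$ large, $v_\pm\le c$ on $\{|s|>T,\ \pm\Im s>-\frac12\}$. In particular $\min\{v_+,v_-\}\le c$ on $|s|>T$. By Proposition \ref{prop:min} and the maximum principle, this holds on all of $\C$.
\medskip

\emph{Step 4: Finding a contour.} For $\delta>0$, the sets $E_\pm:=\{v_\pm\ge c+\delta\}\cup\{\infty\}$ are closed in the sphere and meet only at $\infty$. The points $-2T$ and $2T$ are joined by the upper semicircle, which avoids $E_+$, and by the lower semicircle, which avoids $E_-$. By Janiszewski's theorem they are joined by a polygonal path that avoids both sets. Extend it along the real axis in both directions. On the resulting path $u\le\max\{v_+,v_-\}<c+\delta$. Therefore $V_\tau(z_0)\le v(z_0)$.
\medskip

\emph{Step 5: Conclusion.} We have shown that $V_\tau$ is subharmonic and that $r_d\lto V_\tau$. Every path in \eqref{eq:Vtau} meets each of the two lines on which $\Re(s^2)=0$. Their images under $s\mapsto z+i\sqrt\tau s$ are perpendicular lines through $z$, so one of them has distance at least $|z|/\sqrt2$ from the origin. Thus $V_\tau(z)\ge\log(|z|/\sqrt2-R)$ for large $|z|$, and Lemma \ref{lem:roots} applies.
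\end{proof}

\section{Finite free multiplicative convolution}\label{sec:mult}

\subsection{Rotation invariant limits}

Let $q_d$ and $\nu$ be as in Theorem \ref{thm:mult}. Convolution with $q_d$ multiplies the coefficient of $x^k$ by $\phi_k:=e_{d-k}$. That ratios of these multipliers converge to the $S$-transform is known \cite{AFPU24}; see also \cite{JKM25}. We need a holomorphic version of this fact, which is proved in Appendix \ref{app:saddle}.

\begin{lemma}[Interpolation of the multipliers]\label{lem:interp}
Let $I:=(\nu(\{0\}),1)$. After multiplying each $q_d$ by a constant, the $\phi_k$ are non-negative, and there is a concave real analytic function $g$ on $I$ with $e^{g'(\alpha)}=S_\nu(\alpha-1)$ for which the following hold.
\begin{enumerate}[(i)]
\item Each $\alpha\in I$ is the center of a disc $B\subset\C$ on which, for large $d$, there are holomorphic functions $g_d$ such that $g_d\to g$ uniformly and $\phi_k=e^{dg_d(k/d)}$ whenever $k/d\in B$.
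\item For each $x\in I$, uniformly in $0\le k\le d$,
$$\tfrac1d\log\phi_k\le g(x)+g'(x)(k/d-x)+o(1).$$
\end{enumerate}
\end{lemma}

We will invert the multiplier locally, using Lindel\"of's device of writing a sum as a contour integral. In this way, exponential smallness of $p_d\boxtimes_dq_d$ near one point forces exponential smallness of $p_d$ near another.

\begin{proof}[Proof of Theorem \ref{thm:mult}]
Write $p_d=\sum a_kz^k$ and $r_d:=p_d\boxtimes_dq_d=\sum a_k\phi_kz^k$. The function $\ell(\sigma):=U_\mu(e^\sigma)$ is convex on $\R$. Since $\mu$ charges no circle, it is $C^1$, with $\ell'(\sigma)=\mu(\{|z|\le e^\sigma\})$. On the non-empty open interval $J:=\{\sigma:\ell'(\sigma)\in I\}$, define
$$\Theta(\sigma):=\sigma-g'(\alpha),\qquad W(\Theta(\sigma)):=\ell(\sigma)+g(\alpha)-\alpha g'(\alpha),\qquad\text{where }\alpha=\ell'(\sigma).$$
The map $\Theta$ is continuous and strictly increasing. As Stieltjes differentials, $d(W\circ\Theta)=\alpha\,d\Theta$. So $W$ is $C^1$, and $W'(\Theta(\sigma))=\ell'(\sigma)$.
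\medskip

\emph{Step 1: Upper bound.} For fixed $\sigma\in\R$, Hartogs' lemma and Cauchy's estimate give
\begin{equation}\label{eq:ak}
|a_k|e^{k\sigma}\le e^{d(\ell(\sigma)+o(1))},
\end{equation}
uniformly in $k$. Put $M(\lambda):=\sum_k|a_k|\phi_ke^{k\lambda}$. By Lemma \ref{lem:interp}(ii), for fixed $\sigma\in\R$ and $x\in I$,
\begin{equation}\label{eq:M}
\tfrac1d\log M(\sigma-g'(x))\le\ell(\sigma)+g(x)-xg'(x)+o(1).
\end{equation}
In particular, we may pass to a subsequence with $r_d\lto v$ on $\C$. Taking $x=\ell'(\sigma)$ shows that $v(z)\le W(\log|z|)$ on the annulus $\mathcal A:=\{\log|z|\in\Theta(J)\}$.
\medskip

\emph{Step 2: Interpolating the coefficients.} Suppose that the inequality is strict at a point $z_0$ with $\log|z_0|=\Theta(\sigma_0)$, and let $\alpha:=\ell'(\sigma_0)$. Replace $p_d(z)$ by $e^{-d\ell(\sigma_0)}p_d(ze^{\sigma_0}z_0/|z_0|)$, and divide $\phi_k$ by $e^{dg(\alpha)+(k-\alpha d)g'(\alpha)}$. This reduces us to the case
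$$z_0=1,\qquad \ell(0)=0,\qquad\ell'(0)=\alpha,\qquad g(\alpha)=g'(\alpha)=0,\qquad v(1)<0.$$
There is then $\eta\in(0,1)$ with $|r_d(e^\zeta)|\le e^{-3\eta d}$ whenever $|\Re\zeta|,|\Im\zeta|\le\eta$. The entire function
$$F(s):=\frac1{2\pi i}\int_{i\eta}^{i(2\pi-\eta)}r_d(e^\zeta)\,e^{-ds\zeta}\,d\zeta$$
satisfies $|F(k/d)-a_k\phi_k|\le e^{-3\eta d}$. Given $|\lambda|\le\eta$, move the path to $\Re\zeta=\lambda$, joining it to the endpoints by horizontal segments. For $s=x+iy$ with $0\le x\le1$, we obtain
\begin{equation}\label{eq:F}
|F(s)|\le\big(e^{-dx\lambda}M(\lambda)+e^{-2\eta d}\big)\,e^{d\pi(y+|y|)}\,e^{-d\eta|y|}.
\end{equation}

\emph{Step 3: Local inversion.} Let $x_\pm:=\alpha\pm\delta$. Choose $\delta>0$ so small that $x_\pm\in I$, that the square $|x-\alpha|,|y|\le\delta$ lies in the disc of Lemma \ref{lem:interp}(i), and that on this square
$$|g|\le\eta\delta/2\qquad\text{and}\qquad|g'|\le\eta/2.$$
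Since $\ell(0)=0$ and $\ell'(0)=\alpha$, there are $\sigma_-<0<\sigma_+$ with
$$|\sigma_\pm|\le\eta/2\qquad\text{and}\qquad\ell(\sigma_\pm)-\sigma_\pm x_\pm<0.$$
Let $\Pi$ be the rectangle obtained by moving the vertical sides of the square inwards, by at most $1/d$, to abscissas in $\frac1d(\mathbb Z+\frac12)$. By \eqref{eq:ak} with $\sigma=\sigma_\pm$, the coefficients $a_k$ with $k/d\notin\Pi$ are uniformly exponentially small. For $k/d\in\Pi$, so are the differences $a_k-F(k/d)/\phi_k$. Moreover, by the residue theorem,
\begin{equation}\label{eq:lindelof}
\sum_{k/d\in\Pi}\frac{F(k/d)}{\phi_k}\,e^{k\xi}=d\int_{\partial\Pi}\frac{F(s)e^{-dg_d(s)}}{1-e^{-2\pi ids}}\;e^{ds\xi}\,ds.
\end{equation}

We claim that the fraction in the integrand is uniformly exponentially small. Its denominator has modulus at least $\frac12e^{d\pi(y+|y|)}$ on $\partial\Pi$. On the horizontal sides, use \eqref{eq:F} with $\lambda=0$. As $M(0)\le e^{o(d)}$, the fraction is at most $e^{-d\eta\delta/2+o(d)}$ in modulus. On the vertical sides, use $\lambda=\sigma_\pm-g'(x_\pm)$ and $-\Re g(x+iy)\le-g(x)+\eta|y|/2$. By \eqref{eq:F} and \eqref{eq:M}, the modulus of the fraction is at most
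$$\big(e^{d(\ell(\sigma_\pm)-\sigma_\pm x_\pm)}+e^{-\eta d}\big)e^{o(d)}.$$
This proves the claim. It follows that $|p_d(e^\xi)|\le e^{-cd}$, for some $c>0$, on a fixed neighborhood of $\xi=0$. This contradicts $\ell(0)=0$. Hence $v(z)=W(\log|z|)$ throughout $\mathcal A$.
\medskip

\emph{Step 4: The limiting measure.} We return to the original normalization. The measure $\rho:=\frac1{2\pi}\Delta v$ has mass at most one and is rotation invariant on $\mathcal A$. By Jensen's formula,
$$\rho(\{|z|\le e^{\Theta(\sigma)}\})=\ell'(\sigma),\qquad\sigma\in J.$$
At the two ends of $J$, the right-hand side tends to $\alpha_0$ and to $1$. So $\rho$ is a probability measure, with mass $1-\alpha_0$ on $\mathcal A$ and mass $\alpha_0$ on the hole of $\mathcal A$.

If $\alpha_0>0$, this hole is just the origin. Indeed, if $\mu(\{0\})>\nu(\{0\})$ then $\inf J=-\infty$, and otherwise $g'(\alpha)\to+\infty$ as $\alpha\downarrow\alpha_0$ by \eqref{eq:S}. Finally, $Q_\rho(\alpha)=Q_\mu(\alpha)e^{-g'(\alpha)}$ for $\alpha_0<\alpha<1$. This determines $\rho$ independently of the subsequence, and Lemma \ref{lem:roots} finishes the proof.
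\end{proof}

\subsection{Sharpness and examples}

\begin{proposition}\label{prop:sharp}
Let $\mu$ be rotation invariant, and suppose that for some $r>0$
$$\alpha_-:=\mu(\{|z|<r\})<\alpha_+:=\mu(\{|z|\le r\}).$$
For each $0<t<\alpha_+$ there is a sequence with $\mu_{p_d}\to\mu$ such that the root distributions of $x^kD^kp_d$, with $k=\lfloor td\rfloor$, do not converge to the measure given by \eqref{eq:conj}.
\end{proposition}

\begin{proof}
The convex function $\ell(\sigma)=U_\mu(e^\sigma)$ has no one-sided derivative in $(\alpha_-,\alpha_+)$. It is therefore an increasing limit of finite maxima $\ell_N(\sigma)=\max_j(\alpha_j\sigma+c_j)$, where the slopes $\alpha_j\in[0,1]\setminus(\alpha_-,\alpha_+)$ are distinct and include $1$. Put
$$p_{d,N}(x):=\sum_je^{dc_j}x^{\lfloor\alpha_jd\rfloor}.$$
Fix $N$ and let $d\to\infty$. Off finitely many circles a single term dominates exponentially, both in $p_{d,N}$ and in $x^kD^kp_{d,N}$. So $p_{d,N}\lto\ell_N(\log|x|)$, and the roots of $x^kD^kp_{d,N}$ have a limiting distribution whose radial quantile is constant on $(\alpha_-,\alpha_+)$.

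The latter property is preserved by weak limits. If $N=N(d)$ grows slowly enough, then $\mu_{p_{d,N}}\to\mu$, and every weak limit of the output root distributions has this property. But \eqref{eq:conj} is not constant on $(\alpha_-,\alpha_+)$.
\end{proof}

\begin{example}[Two complex factors]
A restriction on the second factor is needed even when both limits have bounded densities. Let $d=m(m+1)$, and take
$$p_d(x)=\prod_{j=1}^{m+1}\Big(x^m-\big(\tfrac{j}{m+1}\big)^{m/2}\Big),\qquad q_d(x)=\prod_{j=1}^{m}\Big(x^{m+1}-\big(\tfrac jm\big)^{(m+1)/2}\Big).$$
Both root distributions tend to the circular law. The only monomials common to the two polynomials are $1$ and $x^d$. So $p_d\boxtimes_dq_d=x^d+p_d(0)q_d(0)$, whose roots equidistribute on the circle of radius $1/e$. Replacing the first factor of $p_d$ by $x^m$ leaves the limit of $\mu_{p_d}$ unchanged, but turns the convolution into $x^d$.
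\end{example}

\section{Finite free additive convolution}\label{sec:add}

\subsection{Transport of potentials}

The next lemma is the method of characteristics for a Hamilton--Jacobi equation. We write $\partial$ and $\bar\partial$ for the Wirtinger derivatives, so that $G_\mu=2\partial U_\mu$.

\begin{lemma}\label{lem:transport}
Let $u:\C\to\R$ be $C^1$, with $G:=2\partial u$ bounded and Lipschitz. Let $H$ be holomorphic near a closed disc containing $G(\C)$, and assume that $H'\circ G$ has Lipschitz constant less than one. Then $\Psi_H(w):=w-H'(G(w))$ is a bi-Lipschitz homeomorphism of $\C$. The function $u_H$ defined by
$$u_H(\Psi_H(w)):=u(w)+\Re\big[H(G(w))-G(w)H'(G(w))\big]$$
is $C^1$, with $2\partial u_H=G_H:=G\circ\Psi_H^{-1}$, and $\Delta u_H$ is the push-forward of $\Delta u$ by $\Psi_H$.
\end{lemma}

\begin{proof}
The assertion about $\Psi_H$ follows from the contraction principle, and its Jacobian is positive almost everywhere. Put $z=\Psi_H(w)$. Almost everywhere, $dz=dw-H''(G)\,dG$, and hence
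$$d(u_H\circ\Psi_H)=\Re(G\,dz)\qquad\text{and}\qquad dG\wedge dz=dG\wedge dw.$$
The first identity shows that the locally Lipschitz function $u_H$ has the stated continuous gradient. Since $dG\wedge dw=\bar\partial G\,d\bar w\wedge dw$ and $\Delta u=2\bar\partial G$, the second identity is the push-forward formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:heat}]
The measure $\mu=\frac1\pi\bar\partial G_\mu$ has a bounded density, so Theorem \ref{thm:heat} applies. As $|\tau|L\le1$, the function being maximized in \eqref{eq:Vtau} is concave in $\Re s$ and convex in $\Im s$. Let $s_0$ be a critical point. Every admissible path meets the vertical line through $s_0$, and the horizontal line through $s_0$ can be joined to the real axis far away. So $V_\tau(z)$ is the value at $s_0$. In terms of $w=z+i\sqrt\tau s_0$, this says that
$$V_\tau(z)=U_\mu(w)+\tfrac12\Re\big(\tau G_\mu(w)^2\big)\qquad\text{whenever }z=w+\tau G_\mu(w).$$
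For $|\tau|L<1$, apply Lemma \ref{lem:transport} with $H(y)=-\tau y^2/2$. For $|\tau|L=1$, the same formula and the boundedness of $G_\mu$ show that $V_{\theta\tau}\to V_\tau$ pointwise and locally boundedly as $\theta\uparrow1$. The push-forward identity therefore passes to the limit.

For the circular law, $G_\mu(w)$ equals $\bar w$ inside the unit disc and $1/w$ outside. Thus $L=1$, and the transport map on the disc is $w\mapsto w+\tau\bar w$.
\end{proof}

\subsection{Convolution with polynomials having small roots}

We will show that convolution nearly preserves a weighted supremum norm when the weight is transported as in Lemma \ref{lem:transport}. The idea of transporting exponential weights comes from analytic microlocal analysis \cite{Sjo82}. First we locate the numbers $\beta_j$ in \eqref{eq:beta}.

\begin{lemma}\label{lem:beta}
If $q$ is monic and its roots lie in $|z|\le\varepsilon$, then $|\beta_j|\le4\varepsilon$ for all $j$.
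\end{lemma}

\begin{proof}
For fixed $s$, the number $\hat q(s)$ is a symmetric multi-affine function of the roots of $q$. By the Grace--Walsh--Szeg\H{o} coincidence theorem \cite{RS02}, it takes the same value when all the roots equal some $b$ with $|b|\le\varepsilon$. That is, $\hat q(s)=\sum_{k\le d}y^k/k!$ with $y=-bs$. If $|y|\le d/4$, then
$$\Big|\sum_{k>d}\frac{y^k}{k!}\Big|\le\frac13\cdot\frac{(d/4)^d}{d!}\le\frac13\Big(\frac e4\Big)^d<e^{-d/4}\le|e^y|.$$
So $\hat q(s)\ne0$ whenever $\varepsilon|s|\le d/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
We may assume that $q_d$ is monic and, after a dilation, that $L=1$. Then $\mu$ has density at most $1/\pi$, which implies $|G_\mu|\le2$. By Lemma \ref{lem:beta}, $|\beta_j|\le1/5$. On the disc $|y|\le3$ define
$$H_j(y):=\frac1d\sum_{l\le j}\log(1-\beta_ly)\quad(0\le j\le d),\qquad H(y):=-\int_0^yR_\nu.$$
There we have $|1-\beta_jy|\ge2/5$ and $|H_j''|\le1/4$. The convergence of the finite free cumulants, together with $|\frac1d\sum_j\beta_j^n|\le5^{-n}$, shows that $H_d\to H$ locally uniformly on $|y|<5$.

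Let $\chi\ge0$ be smooth and compactly supported, with $2\partial\chi$ bounded by $1$ and $1$-Lipschitz. Put $u:=U_\mu-\chi$. Then $G=2\partial u$ is bounded by $3$ and is $2$-Lipschitz. So Lemma \ref{lem:transport} applies to each $K\in\{H_0,\dots,H_d,H\}$. Each $G_K$ is $4$-Lipschitz, whence
\begin{equation}\label{eq:taylor}
\big|u_K(z+\zeta)-u_K(z)-\Re(G_K(z)\zeta)\big|\le2|\zeta|^2.
\end{equation}
If $K$ and $K+h$ are two of these functions, then $\Psi_{K+h}=\Psi_K-h'(G)$. The definition of $u_{K+h}$ and \eqref{eq:taylor} now give
\begin{equation}\label{eq:variation}
\big|u_{K+h}-u_K-\Re h(G_K)\big|\le2\max_{|y|\le3}|h'(y)|^2.
\end{equation}

\emph{Step 1: Conservation of the norm.} For $\deg P\le d$ put $\|P\|_K:=\sup_\C|P|e^{-du_K}$. This is finite, since $u_K=\log|z|+o(1)$ at infinity. Apply Cauchy's estimate to $\zeta\mapsto P(z+\zeta)e^{-dG_K(z)\zeta}$ on $|\zeta|=d^{-1/2}$, and use \eqref{eq:taylor}. We get
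$$\big|P'/d-G_KP\big|\le e^2d^{-1/2}\,\|P\|_K\,e^{du_K}.$$
On the other hand, \eqref{eq:variation} gives
$$e^{du_{H_j}}=\big(1+O(1/d)\big)\,|1-\beta_jG_{H_{j-1}}|\;e^{du_{H_{j-1}}}.$$
Together these imply, with an absolute implied constant,
$$\big\|(1-\beta_jD/d)P\big\|_{H_j}=\big(1+O(d^{-1/2})\big)\,\|P\|_{H_{j-1}}.$$
By \eqref{eq:beta}, the polynomial $r_d:=p_d\boxplus_dq_d$ therefore satisfies $\|r_d\|_{H_d}=e^{O(\sqrt d)}\|p_d\|_{H_0}$.

Now $u_{H_d}\to u_H$ uniformly, by \eqref{eq:variation}. Also $\frac1d\log\|p_d\|_{H_0}\to\max\chi$, by \eqref{eq:normalization} and Hartogs' lemma. Hence
\begin{equation}\label{eq:conserved}
\sup_\C\Big(\tfrac1d\log|r_d|-(U_\mu-\chi)_H\Big)\longrightarrow\max\chi.
\end{equation}

\emph{Step 2: Identification of the limit.} Let $W:=(U_\mu)_H$. Taking $\chi=0$ in \eqref{eq:conserved} gives $\frac1d\log|r_d|\le W+o(1)$ uniformly on $\C$. Suppose that a subsequential limit $v$ has $v(z_0)<W(z_0)$. Then, along that subsequence, $\frac1d\log|r_d|\le W-\eta$ on an open disc $B$ about $z_0$, for some $\eta>0$.

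Let $\Psi(w):=w+R_\nu(G_\mu(w))$, and choose $\chi\not\equiv0$ supported in $\Psi^{-1}(B)$. By its definition, $(U_\mu-\chi)_H$ equals $W$ outside $B$, and differs from $W$ by $O(\|\chi\|_{C^1})$ everywhere. If $\chi$ is small enough, the left-hand side of \eqref{eq:conserved} is then at most $o(1)$ along the subsequence. This contradicts $\max\chi>0$.

Thus $r_d\lto W$. By Lemma \ref{lem:transport}, $\frac1{2\pi}\Delta W$ is the push-forward of $\mu$ by $\Psi$, and Lemma \ref{lem:roots} completes the proof.
\end{proof}

\begin{thebibliography}{HHJK25}

\bibitem[AFPU24]{AFPU24} O.~Arizmendi, K.~Fujie, D.~Perales and Y.~Ueda. $S$-transform in finite free probability. arXiv:2408.09337.

\bibitem[AGP23]{AGP23} O.~Arizmendi, J.~Garza-Vargas and D.~Perales. Finite free cumulants: multiplicative convolutions, genus expansion and infinitesimal distributions. \emph{Trans. Amer. Math. Soc.} 376 (2023). arXiv:2108.08489.

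\bibitem[ANP26]{ANP26} J.~Angst, O.~Nguyen and G.~Poly. Convergence of higher derivatives of random polynomials with independent roots. arXiv:2601.01212.

\bibitem[AP18]{AP18} O.~Arizmendi and D.~Perales. Cumulants for finite free convolution. \emph{J. Combin. Theory Ser. A} 155 (2018).

\bibitem[APR20]{APR20} L.~Ambrosio, A.~C.~Ponce and R.~Rodiac. Critical weak-$L^p$ differentiability of singular integrals. \emph{Rev. Mat. Iberoam.} 36 (2020).

\bibitem[BHS24]{BHS24} R.~B{\o}gvad, C.~H\"agg and B.~Shapiro. Rodrigues' descendants of a polynomial and Boutroux curves. \emph{Constr. Approx.} 59 (2024).

\bibitem[COR24]{COR24} A.~Campbell, S.~O'Rourke and D.~Renfrew. The fractional free convolution of $R$-diagonal elements and random polynomials under repeated differentiation. \emph{Int. Math. Res. Not.} (2024).

\bibitem[ES92]{ES92} A.~Eremenko and M.~Sodin. The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. \emph{St. Petersburg Math. J.} 3 (1992).

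\bibitem[FY19]{FY19} R.~Feng and D.~Yao. Zeros of repeated derivatives of random polynomials. \emph{Anal. PDE} 12 (2019).

\bibitem[GNV25]{GNV25} A.~Galligo, J.~Najnudel and T.~Vu. Dynamics of rotationally invariant polynomial root sets under iterated differentiations. Preprint, 2025.

\bibitem[HH25]{HH25} B.~C.~Hall and C.-W.~Ho. The heat flow conjecture for polynomials and random matrices. \emph{Lett. Math. Phys.} 115 (2025).

\bibitem[HHJK25]{HHJK25} B.~C.~Hall, C.-W.~Ho, J.~Jalowy and Z.~Kabluchko. Zeros of random polynomials undergoing the heat flow. \emph{Electron. J. Probab.} 30 (2025).

\bibitem[HK23]{HK23} J.~Hoskins and Z.~Kabluchko. Dynamics of zeroes under repeated differentiation. \emph{Exp. Math.} 32 (2023).

\bibitem[H\"or94]{Hor94} L.~H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.

\bibitem[HP26]{HP26} B.~C.~Hall and D.~Perales. Repeated differentiation of deterministic polynomials with asymptotically radial root distributions. arXiv:2607.16954.

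\bibitem[Jal26]{Jal26} J.~Jalowy. Heat flow and repeated differentiation of polynomials with i.i.d.\ roots. arXiv:2609.24867.

\bibitem[JKM25]{JKM25} J.~Jalowy, Z.~Kabluchko and A.~Marynych. Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation. arXiv:2504.11593.

\bibitem[Mar21]{Mar21} A.~W.~Marcus. Polynomial convolutions and (finite) free probability. arXiv:2108.07054.

\bibitem[MSS22]{MSS22} A.~W.~Marcus, D.~A.~Spielman and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields} 182 (2022).

\bibitem[NV26]{NV26} J.~Najnudel and T.~Vu. Root dynamics of differentiated polynomials with rotationally invariant structure. arXiv:2607.05054.

\bibitem[O'R26]{OR26} S.~O'Rourke. Repeated differentiation of random polynomials with i.i.d.\ rotationally invariant roots. arXiv:2609.23909.

\bibitem[OS21]{OS21} S.~O'Rourke and S.~Steinerberger. A nonlocal transport equation modeling complex roots of polynomials under differentiation. \emph{Proc. Amer. Math. Soc.} 149 (2021).

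\bibitem[Pom92]{Pom92} Ch.~Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.

\bibitem[RS02]{RS02} Q.~I.~Rahman and G.~Schmeisser. \emph{Analytic Theory of Polynomials}. Oxford University Press, 2002.

\bibitem[Rud87]{Rud87} W.~Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.

\bibitem[Sj\"o82]{Sjo82} J.~Sj\"ostrand. Singularit\'es analytiques microlocales. \emph{Ast\'erisque} 95 (1982).

\bibitem[Ste20]{Ste20} S.~Steinerberger. Free convolution powers via roots of polynomials. arXiv:2009.03869.

\bibitem[Tot19]{Tot19} V.~Totik. Distribution of critical points of polynomials. \emph{Trans. Amer. Math. Soc.} 372 (2019).

\bibitem[TV10]{TV10} T.~Tao and V.~Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M.~Krishnapur. \emph{Ann. Probab.} 38 (2010).

\bibitem[Zhu26]{Zhu26} H.~Zhu. Convergence for small-order derivatives of random polynomials with independent roots. arXiv:2609.15984.

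\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:interp}}\label{app:saddle}

Let $b_1,\dots,b_d\ge0$ be the roots of $q_d$, and let $\nu$ be supported in $[0,R']$. Normalize $q_d$ so that
$$N_d(\sigma):=\sum_{k=0}^d\binom dk\phi_ke^{k\sigma}=\prod_{j=1}^d\frac{e^\sigma+b_j}{\max\{1,b_j/R'\}}.$$
On the strip $|\Im\sigma|<\pi$, the logarithm of each factor is a bounded continuous function of $b_j\in[0,\infty)$, locally uniformly in $\sigma$. Hence $N_d=e^{d\Lambda_d}$ there, where
$$\Lambda_d(\sigma)\longrightarrow\Lambda(\sigma):=\int\log(e^\sigma+b)\,d\nu(b)$$
locally uniformly. Since $\nu\ne\delta_0$, we have $\Lambda''>0$ on $\R$, and $\Lambda'$ maps $\R$ onto $I$. Let $\sigma(\alpha)$ be its inverse, and define
$$g(\alpha):=\Lambda(\sigma(\alpha))-\alpha\sigma(\alpha)+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).$$
Then $g'(\alpha)=-\sigma(\alpha)+\log\frac\alpha{1-\alpha}$, which is $\log S_\nu(\alpha-1)$ by \eqref{eq:S}.

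To prove (i), fix $\alpha\in I$ and put $\sigma_0:=\sigma(\alpha)$. The entire function
$$E_d(s):=\frac1{2\pi i}\int_{\sigma_0-i\pi}^{\sigma_0+i\pi}N_d(\sigma)e^{-ds\sigma}\,d\sigma$$
is real on $\R$ and satisfies $E_d(k/d)=\binom dk\phi_k$. For $s$ in a small disc $B$ about $\alpha$ and large $d$, the equation $\Lambda_d'(\sigma)=s$ has a unique solution $\sigma_d(s)$ near $\sigma_0$, and $\sigma_d(s)\to\sigma(s)$ uniformly.

Choose $\theta_0\in(0,1)$ such that $\Re\Lambda''>0$ on $|\sigma-\sigma_0|\le2\theta_0$. The modulus $|N_d(\sigma_0+i\theta)|$ decreases with $|\theta|\in[0,\pi]$, and $\Re\Lambda(\sigma_0\pm i\theta_0)<\Lambda(\sigma_0)$. So there is $c>0$ with
$$|N_d(\sigma_0+i\theta)|\le e^{-cd}N_d(\sigma_0)\qquad\text{for }\theta_0\le|\theta|\le\pi.$$
Replace the part $|\theta|\le\theta_0$ of the path by the segment $\sigma_d(s)+i[-\theta_0,\theta_0]$ and two short connecting segments. If $B$ is small enough, then everywhere off the first segment the integrand is $O(e^{-cd/2})$ relative to its value at $\sigma_d(s)$. On that segment the relative size is at most $e^{-c'd\theta^2}$, for some $c'>0$. Laplace's method gives, uniformly on $B$,
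$$E_d(s)=(1+o(1))\,\frac{e^{d(\Lambda_d(\sigma_d(s))-s\sigma_d(s))}}{\sqrt{2\pi d\,\Lambda''(\sigma(s))}}.$$
In particular $E_d$ has no zeros on $B$, and is positive on $B\cap\R$. Define
$$g_d(s):=\frac1d\log\Big(E_d(s)\,\frac{\Gamma(ds+1)\Gamma(d-ds+1)}{\Gamma(d+1)}\Big),$$
using the branch that is real on $B\cap\R$. By Stirling's formula $g_d\to g$ uniformly, after shrinking $B$. This proves (i).

By Newton's inequalities, the sequence $(\phi_k)$ is log-concave, and its non-zero terms are consecutive. Together with (i), this shows that $g$ is concave. For $n=\lfloor xd\rfloor$ it also gives $\phi_k\le\phi_n(\phi_{n+1}/\phi_n)^{k-n}$ for every $k$. By (i), $\frac1d\log\phi_n\to g(x)$ and $\log(\phi_{n+1}/\phi_n)\to g'(x)$, which proves (ii). \qed

\end{document}
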